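# Spectral Clustering via Matrix–Vector Products – Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering solves a $k$-means problem on the top $k$ eigenvectors of a normalized similarity matrix. If the multiplicative eigengap is $1+g$, the power method gives a near-optimal clustering after $\tilde O(k/g)$ matrix–vector products. Block Krylov iteration needs $\tilde O(k/\sqrt g)$, which is optimal for computing the eigenvectors. We show that the clustering itself is cheaper. At fixed accuracy, and up to logarithmic factors, it takes

$$k+\sqrt{k/g}$$

products. The lower bound holds for all adaptive randomized algorithms, for Gaussian-kernel graphs, and for every constant approximation ratio. The matching algorithm does not need to know where the gap is.

## 1 Introduction

Consider a similarity graph with $k$ clusters and relative eigengap $g=1/k$. The usual bound for the power method is about $k^2$ products with the similarity matrix, and for block Krylov iteration it is about $k^{3/2}$. Both methods return $k$ approximate eigenvectors, although the user only asked for a partition. We will see that about $k$ products suffice for the partition, and that no algorithm can do with substantially fewer.

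Boutsidis, Gittens and Kambadur [BGK15] judge an approximate method by the $k$-means cost of its partition on the *exact* eigenvectors. They prove that $\tilde O(k/g)$ products give near-optimal cost; see [KM16] for related guarantees. Block Krylov iteration [MM15] reduces this to $\tilde O(k/\sqrt g)$.

Compressive methods [RM15, TPGV16] instead apply a polynomial step function to a few random vectors. Such a polynomial has degree at least of order $1/g$, as in principal component projection [FMMS16]. Macgregor [Mac23] shows that plain powering suffices when the gap is constant and the top $k$ eigenvalues are close to $1$.

On the other side, computing the top eigenspace of a symmetric matrix requires $\Omega(k\log n/\sqrt g)$ products [SER18]. There are also lower bounds for linear systems and low-rank approximation [BHSW20, BN23, DEM26, Z+26]. These do not apply to clustering: their hard instances have uniformly random eigenvectors, so there are no clusters to find.

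**Contributions.** We prove that $\Omega(k+\sqrt{k/g})$ products are necessary for any constant-factor approximation (Theorem 5). We also prove that $\tilde O(\varepsilon^{-2}(k+\sqrt{k/g}))$ products suffice to lose only a factor $1+\varepsilon$ and a negligible additive term (Theorem 4). To our knowledge, both bounds are new.

## 2 Background

### 2.1 Spectral clustering

Given points $\mathbf x_1,\dots,\mathbf x_n$, let $W_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|^2}$ for $i\ne j$, and $W_{ii}=0$. Let $D$ be the diagonal matrix of row sums, and let $\tilde W=D^{-1/2}WD^{-1/2}$ have singular values $1=\sigma_1\ge\sigma_2\ge\cdots$.

As in the analysis of [BGK15], the columns of $Y\in\mathbb R^{n\times k}$ are orthonormal eigenvectors for the $k$ eigenvalues of largest modulus, and the gap is $\gamma_k=\sigma_k/\sigma_{k+1}$. We write $P=YY^T$. An unmarked matrix norm is the spectral norm.

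**Definition 1 (Matrix–vector algorithm).** The algorithm knows $n$, $k$, and a number $g\in(0,1]$ with $\gamma_k\ge1+g$. It accesses the input only through exact products $\tilde Wv$. It may choose the vectors $v$ adaptively and at random. Only products are counted.

### 2.2 Connection to $k$-means

A partition into $k$ nonempty clusters has an indicator matrix $X\in\mathbb R^{n\times k}$, whose columns are the cluster indicators scaled to unit length.

**Definition 2 (Clustering cost).** The cost of $X$ is

$$\operatorname{cost}(X)=\|Y-XX^TY\|_F^2=k-\|PX\|_F^2\in[0,k],$$

and $\mathrm F_{\rm opt}$ is its minimum. A $\gamma$-approximation algorithm for $k$-means takes a matrix $B$ and, with probability at least $1-\delta_\gamma$, minimizes $\|B-XX^TB\|_F^2$ to within a factor $\gamma$.

## 3 Main result

The expression $k+\sqrt{k/g}$ first appears in a statement about polynomials. A filter has to be accurate on an interval and at $k$ further points, but not between those points.

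**Lemma 3.** [See Section 4.1 for proof] *Let $x_1,\dots,x_k\in\mathbb R$ and $\Lambda,p\ge1$. Let $|z|=1$ and $|\operatorname{Im}z|\ge1/p$. There is a polynomial $R$ of degree $O\big(k+\sqrt{p\Lambda(k+\Lambda)}\big)$ with $R(z)=1$ and $|R|\le e^{-\Lambda}$ on $[-1,1]\cup\{x_1,\dots,x_k\}$.*

This leads to an algorithm (see Section 4.2).

**Theorem 4.** *Let $\varepsilon,\eta,\delta\in(0,1/2)$ and $L=\ln\frac{n}{g\varepsilon\eta\delta}$. Suppose that $\gamma_k\ge1+g$ and $\sigma_k\ge2^{-n}$. Given a $\gamma$-approximation algorithm for $k$-means, one can use*

$$O\Big(\varepsilon^{-2}L\Big(k+L\sqrt{(k+L)/g}\Big)\Big)$$

*products to find $X$ such that, with probability at least $1-\delta-\delta_\gamma$,*

$$\operatorname{cost}(X)\le(1+\varepsilon)\,\gamma\,(\mathrm F_{\rm opt}+\eta).$$

Our main theorem says that this dependence on $k$ and $g$ is optimal (see Section 4.3).

**Theorem 5.** *For every $\varepsilon\in(0,1/2)$ there are $c,C>0$ such that the following holds for all $k\ge C$ and $g\in(0,1]$. There is a distribution over sets of $n\le(k/g)^C$ points, all satisfying*

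$$\gamma_k\ge1+g,\qquad \sigma_k\ge1/n,\qquad \mathrm F_{\rm opt}\le\varepsilon k,$$

*on which every algorithm using at most $c\,(k+\sqrt{k/g})$ products returns $X$ with*

$$\operatorname{cost}(X)\ge(1-\varepsilon)k$$

*with probability at least $1-\varepsilon$. If $g\le c$, the same holds with the extra promise $\sigma_2\le2\sigma_k$ for algorithms using at most $c\min\{\sqrt{k/g},\,1/g\}$ products.*

### 3.1 Discussion

Every partition has cost at most $k$. Below the threshold of Theorem 5, the output is therefore almost as bad as possible, even though a good partition exists. The hard graphs are regular, so knowing the degrees does not help.

#### 3.1.1 $k\le1/g$

Here the complexity is $\tilde\Theta(\sqrt{k/g})$, a factor $\sqrt k$ below that of the eigenspace. For example, at $k=g^{-1/2}$ the bounds $k/\sqrt g$ and $1/g$ both equal $k^2$, whereas the true order is $k^{3/2}$.

#### 3.1.2 $k>1/g$

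Here the complexity is $\tilde\Theta(k)$, so the gap stops mattering. Filters of degree $\tilde O(1/g)$ can do better under an additional assumption such as $\sigma_2\le2\sigma_k$. The last part of Theorem 5 shows that this $1/g$ cannot be accelerated.

#### 3.1.3 Dependence on $\varepsilon$, and other limitations

The bounds match for fixed $\varepsilon$ and up to powers of $L$. The power method depends only logarithmically on $1/\varepsilon$, and we do not determine the optimal joint dependence. Theorem 4 concerns the number of products in exact arithmetic; we have not optimized the remaining work. The hard graphs are dense, have $\sigma_k=\Theta(1/n)$, and their size is a large polynomial in $k/g$.

## 4 Proofs

### 4.1 Proof of Lemma 3

By reflection and conjugation, assume $z=e^{i\varphi}$ with $1/p\le\varphi\le\pi/2$. Let $T_q$ be the Chebyshev polynomial of degree

$$q=\max\Big\{1,\Big\lfloor\tfrac12\sqrt{\Lambda/(\varphi(k+\Lambda))}\Big\rfloor\Big\},$$

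and put $a=q^2\varphi$. We claim that $|T_q(z)|\le2$ and $\operatorname{Im}T_q(z)\ge a/3$.

This is clear for $q=1$. Otherwise $a\le1/4$. Since $T_q'(1)=q^2$ and $|T_q^{(j)}(1)|\le q^{2j}$, we have $|T_q(z)-1-q^2(z-1)|\le a^2$. The claim follows from $\sin\varphi\ge2\varphi/\pi$.

Set $y(x)=(T_q(x)-\operatorname{Re}T_q(z))/3$. Then $|y|\le1$ on $[-1,1]$, and $y(z)=i\beta$ with $a/9\le\beta\le1$. With $y_j=y(x_j)$ and $m$ even, define

$$R(x)=\frac{T_m(y(x))}{T_m(i\beta)}\prod_{j:\,|y_j|>1}\frac{y_j^2-y(x)^2}{y_j^2+\beta^2}.$$

This is the classical treatment of outlying eigenvalues [AL86], applied after a change of variable.

We have $R(z)=1$, and $R(x_j)=0$ whenever $|y_j|>1$. Wherever $|y(x)|\le1$, we have $|R(x)|\le1/|T_m(i\beta)|\le2(1+\beta)^{-m}$. So $m=O(\Lambda/\beta)$ suffices. The degree is at most $q(m+2k)=O(\Lambda/(q\varphi)+qk)$, which is within the stated bound. ∎

### 4.2 Proof of Theorem 4

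Let $\varepsilon'=c_0\varepsilon$ for a small absolute constant $c_0$, and let $\xi=\varepsilon'\sqrt{\eta/n}$. Let $p=O(L/g)$ be even with $(1+g)^{-p/3}\le\xi$. We filter random vectors, as in [RM15, TPGV16], using a standard rational filter (see [AT15]):

$$f_\tau(x)=\frac{x^p}{x^p+\tau^p}=1+\frac1p\sum_{z^p=-\tau^p}\frac z{x-z},\qquad F_\tau=f_\tau(\tilde W).$$

The threshold $\tau$ ranges over the values $(1+g)^{-j/3}$ with $0\le j\le\lceil3n/g\rceil+2$.

1. Draw $S,S'\in\mathbb R^{n\times b}$ with independent $N(0,1/b)$ entries, where $b=O(L/\varepsilon^2)$. For each column $s$, compute $\tilde Ws,\dots,\tilde W^ts$, where $t=O(k+L\sqrt{(k+L)/g})$. No other products are used.
2. For each $\tau$, pole $z$ and column $s$, let $x_z$ minimize $\|s-(\tilde W-z)x\|$ over the complex span of $s,\dots,\tilde W^{t-1}s$. Call $\tau$ *admissible* if all these residuals are at most $\xi\|s\|/p$.
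3. Collect the vectors $\operatorname{Re}(s+\frac1p\sum_zzx_z)$ into matrices $B_\tau$ (from $S$) and $B'_\tau$ (from $S'$). Run $k$-means on $B_\tau$ to get $X_\tau$.
4. Among admissible $\tau$, return the $X_\tau$ with the smallest score
$$\max\big\{\|X_\tau^T(S'-B'_\tau)\|_F,\ \|(I-X_\tau X_\tau^T)B'_\tau\|_F\big\}.$$

Every pole has $|\operatorname{Im}z|\ge2\tau/p$. So an admissible $\tau$ has $\|B_\tau-F_\tau S\|_F\le\xi\|S\|_F$, and likewise for $S'$.

Some grid point $\tau_*$ lies in $[\sigma_k(1+g)^{-2/3},\sigma_k(1+g)^{-1/3}]$. It satisfies $\|F_{\tau_*}-P\|\le\xi$. Exactly $k$ eigenvalues lie outside $[-\tau_*,\tau_*]$, so Lemma 3, rescaled and with $\Lambda=\ln(p/\xi)$, shows that $\tau_*$ is admissible.

Multiplication by $S$ or $S'$ preserves the Frobenius norm of a fixed matrix to within $1\pm\varepsilon'$, except with probability $2e^{-\Omega(\varepsilon^2b)}$. Each $X_\tau$ is independent of $S'$. With probability $1-\delta$, the following are therefore all preserved:

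- the distances between rows of $P$, by $S$, and hence all $k$-means costs;
- the norms of $X_\tau^T(I-F_\tau)$ and $(I-X_\tau X_\tau^T)F_\tau$, by $S'$;
- the norm of $I$, by both.

Since $\|B_{\tau_*}-PS\|_F=O(\xi\sqrt n)$, a successful $k$-means run at $\tau_*$ gives

$$\sqrt{\operatorname{cost}(X_{\tau_*})}\le(1+O(\varepsilon'))\sqrt\gamma\,\big(\sqrt{\mathrm F_{\rm opt}}+O(\xi\sqrt n)\big).\tag{1}$$

It remains to justify the selection. For every indicator matrix $X$,

$$\operatorname{cost}(X)=\|X^T(I-P)\|_F^2=\|(I-XX^T)P\|_F^2.$$

If $\tau\le\tau_*$, then $F_\tau^2\succeq(1-\xi)^2P$. If $\tau\ge\tau_*$, then $(I-F_\tau)^2\succeq(1-\xi)^2(I-P)$. Thus, up to a factor $1\pm O(\varepsilon')$ and an additive $O(\xi\sqrt n)$, every admissible score is at least $\sqrt{\operatorname{cost}(X_\tau)}$, with equality at $\tau_*$.

So the output also satisfies (1). Squaring, with $(a+b)^2\le(1+\varepsilon')a^2+(1+1/\varepsilon')b^2$, finishes the proof. ∎

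### 4.3 Proof of Theorem 5

We plant clusters just above the gap and surround them with *decoy* eigenvalues, taken from a $d\times(d+1)$ Gaussian matrix. The $k$-th smallest eigenvalue of a Wishart matrix of norm one is about $k/d^2$ from its neighbours. This leaves room for $d\approx\sqrt{k/g}$.

We also plant one Gaussian vector. Amplifying it turns out to be as hard as finding the kernel of the Gaussian matrix, which takes $\Omega(d)$ products (Lemmas 6–8). The Gaussian vector and the cluster labels enter the likelihood through the same quadratic form, so the labels stay hidden too (Lemma 9).

#### 4.3.1 Preliminaries

We use Weyl's inequality, interlacing, and the following facts.

**(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie between $\sqrt b-\sqrt a-t$ and $\sqrt b+\sqrt a+t$. Each bound fails with probability at most $e^{-t^2/2}$ [DS01]. If $a\ge2$, the smallest is at least $(b-a+1)/(8e\sqrt b)$ with probability at least $7/8$ [HMT11, Proposition A.3].

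**(F2)** Suppose the two diagonal blocks of a symmetric matrix have spectra at distance at least $\Delta$. Deleting the off-diagonal blocks $E,E^T$ moves each ordered eigenvalue by at most $\|E\|^2/\Delta$ [Mat98].

**(F3)** Suppose a symmetric matrix has $k$ eigenvalues of modulus at least $a+\Delta$, and the rest have modulus at most $a$. A symmetric perturbation of norm $\rho<\Delta/2$ moves its top-$k$ projector by at most $\rho/(\Delta-\rho)$ [DK70].

Fix the parameters

$$\lambda=30/\varepsilon,\qquad\theta=2g,\qquad w=\theta/\lambda,\qquad K=8e\lambda,\qquad\kappa=4\theta K^{100}.$$

Let $\ell\ge(k/g)^{1000}$ be an integer. The terms "with high probability" (whp), $o(\cdot)$, and $O_P(\cdot)$ (bounded in probability) refer to $\ell\to\infty$, uniformly in $k$, $g$ and the algorithm. Implicit constants may depend on $\varepsilon$.

**The decoys.** Let $\Gamma$ be $d\times(d+1)$ with independent $N(0,64e^2(d+1))$ entries and singular values $\varsigma_i$. Delete $j\le d-2$ rows and apply (F1). With probability at least $7/8$, at most $j$ of the $\varsigma_i$ are below $j+2$. Also, for $d\ge3$, we have $\|\Gamma\|\le100d$ with probability at least $3/4$.

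We use two choices of $d$ and of a quadratic $f$ with $f(0)=0$.

*Type I.* Take $g=1$, which only strengthens the promise. Let $d=\lfloor\varepsilon k/200\rfloor$, $f(x)=\kappa x^2$ and $k_0=42d$. Let $\mathcal E$ be the event that all $\varsigma_i$ lie in $[2,100d]$.

*Type II* (for $g\le c$). Let

$$m=\lfloor\min\{\varepsilon k/4,\,10^{-7}/\kappa\}\rfloor\ge4,\qquad d=\lfloor10^{-3}\sqrt{m/\kappa}\rfloor\ge3m,\qquad f(x)=\frac{64\kappa}m\,x(h-x).$$

Consider the event that all $\varsigma_i$ lie in $[2,100d]$, at most $m$ are below $m+2$, and none is within $1/16$ of $h$. For uniform $h\in[m/2,m]$, it fails with probability at most $\frac18+\frac14+\frac18+\frac14$. Fix an $h$ for which it has probability at least $1/4$.

On this event, $\kappa\le|f(\pm\varsigma_i)|\le1$, and at most $m$ of these values are positive. Let $k_0$ be the most likely number of positive values on this event. Let $\mathcal E$ also require that there are exactly $k_0$.

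For both types, $\Pr(\mathcal E)\ge1/(4k)$ and $k_0\le\varepsilon k/4$, and on $\mathcal E$ every $|f(\pm\varsigma_i)|$ is at least $\kappa$. From now on, $\Gamma$ is conditioned on $\mathcal E$. Put

$$s=k-2-k_0,\qquad T=\lfloor d/10\rfloor,\qquad N=\ell^{100}+2d.$$

Note that $s,d,T\le\ell^{0.001}$.

**The core matrix.** Let $B$ be diagonal, with each of the *levels* $-jw/\ell^{99}$, $1\le j\le\ell^{99}$, repeated $\ell$ times. Let $\theta_*\in[\theta-w,\theta]$ solve $\theta\,\ell^{-100}\operatorname{tr}(\theta_*-B)^{-1}=1$. Let $\Theta$ be diagonal with the $2d$ entries $\theta_*+f(\pm\varsigma_i)$. Define

$$A_0=O(\Theta\oplus B)O^T,\qquad G=[M,u],\qquad A=A_0+\frac\theta NGG^T+wE.$$

The following ingredients are independent of each other and of $\Gamma$.

- $O$ is a Haar orthogonal matrix, and $u\sim N(0,I_N)$.
- $M\in\mathbb R^{N\times s}$ has independent rows, each a uniform vertex of a centered regular simplex of radius $\sqrt s$. The rows have mean zero and identity covariance. They label $s+1$ planted clusters.
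- $E$ is from the Gaussian orthogonal ensemble, with off-diagonal variance $1/N$. Thus $\|E\|\le3$ whp.

We may assume that the algorithm makes exactly $T$ orthonormal queries $v_1,\dots,v_T$ to $A$. We give it the replies

$$A_0v_t+wz_t,\qquad z_t=\xi_t+\frac\lambda NGG^Tv_t,\tag{2}$$

with independent $\xi_t\sim N(0,I/N)$.

These replies can simulate products with $A$, as in [SER18]. The component of $Av_t$ along earlier queries is known by symmetry. For the rest, project (2) away from the earlier queries and add an independent $N(0,w^2/N)$ multiple of $v_t$.

#### 4.3.2 Intermediate lemmas

The first lemma uses the Gaussian conditioning argument of [BHSW20]. One-sided bounds on the expected overlap with a kernel appear in [Z+26] and [W+26, Lemma 5.2]. We need two-sided queries and an inverse moment.

**Lemma 6.** *Let $\Gamma$ be an unconditioned $d\times(d+1)$ Gaussian matrix with unit kernel vector $y_0$. Suppose an algorithm makes at most $p\le d/5$ products with $\Gamma$ and at most $p$ with $\Gamma^T$. If $\mathcal V$ is the span of the vectors multiplied by $\Gamma$, then $\mathbb E\operatorname{dist}(y_0,\mathcal V)^{-2}\le e$.*

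*Proof.* Assume there are exactly $p$ orthonormal right queries. After each product $\Gamma v$, reveal $\Gamma^T\Gamma v$ for free.

Condition on the history before the $j$-th right query. Let $\mathcal V_{j-1}$ and $\mathcal L$ be the spans of the right and left queries so far. Then $\Gamma\mathcal V_{j-1}\subseteq\mathcal L$ and $\dim\mathcal L\le2p$. The matrix $P_{\mathcal L}\Gamma$ is known. The matrix $P_{\mathcal L^\perp}\Gamma$ vanishes on $\mathcal V_{j-1}$ and is a fresh Gaussian on its complement.

The space $\mathcal N=\ker P_{\mathcal L}\Gamma$ has dimension $a\ge d+1-2p$. A vector in $\mathcal N\cap\mathcal V_{j-1}$ lies in $\ker\Gamma$. Inductively $y_0\notin\mathcal V_{j-1}$ almost surely, so the projection of $\mathcal N$ onto $\mathcal V_{j-1}^\perp$ also has dimension $a$. Within that space, the projection of $y_0$ spans the kernel of $a-1$ fresh Gaussian rows. Its direction is therefore uniform.

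It follows that $\rho_j=\operatorname{dist}(y_0,\mathcal V_j)^2/\operatorname{dist}(y_0,\mathcal V_{j-1})^2$ stochastically dominates a $\mathrm{Beta}(\frac{a-1}2,\frac12)$ variable. Conditionally on the history,

$$\mathbb E\rho_j^{-p}\le\prod_{i=1}^p\frac{a-2i}{a-1-2i}\le(1+1/p)^p\le e.$$

Hölder's inequality gives $\mathbb E\prod_j\rho_j^{-1}\le e$. ∎

The next lemma turns this weak separation into a very small overlap.

**Lemma 7.** *Let $F$ be symmetric with a unit null vector $y$ and all other eigenvalues of modulus at least $\kappa$. Let $\mathcal Q$ be a subspace with $\operatorname{dist}(y,\mathcal Q)\ge1/\ell$. Let $t_1,\dots,t_r\in[-2\theta,2\theta]$ satisfy $|t_i-t_j|\ge|i-j|w/(2r)$. If $\|v\|\le1$ and $\operatorname{dist}(v,(F-t_i)\mathcal Q)\le\zeta$ for all $i$, then*

$$|y^Tv|\le2\ell K^r(\zeta+K^{-100r}).$$

*Proof.* Let $J=I-(1-1/\ell)yy^T$, a contraction that commutes with $F$. For $q\in\mathcal Q$, the component $q_\perp$ orthogonal to $y$ has norm at least $\|q\|/\ell$. Hence $\|FJq\|\ge\kappa\|q_\perp\|\ge\kappa\|Jq\|/2$. So there is a matrix $R$ with $\|R\|\le2/\kappa$ and $RFJq=Jq$ for all $q\in\mathcal Q$.

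For $|t|\le2\theta$ we have $\|tR\|\le K^{-100}$. The functional $y^T(I-tR)^{-1}J$ annihilates $(F-t)\mathcal Q$, because $J(F-t)q=(I-tR)FJq$ and $y^TF=0$.

Therefore $\phi(t)=y^T(I-tR)^{-1}Jv$ satisfies $|\phi(t_i)|\le2\zeta$ and $\phi(0)=y^Tv/\ell$. Its Taylor polynomial of degree $r-1$ has modulus at most $2\zeta+2K^{-100r}$ at each $t_i$. Lagrange interpolation at $0$ finishes the proof, since

$$\sum_i\prod_{j\ne i}\frac{|t_j|}{|t_i-t_j|}\le\sum_i\frac{(4\lambda r)^{r-1}}{(i-1)!\,(r-i)!}=\frac{(8\lambda r)^{r-1}}{(r-1)!}\le K^r.\qquad∎$$

**Lemma 8.** *With the replies (2), whp $\sum_{t\le T}(u^Tv_t)^2\le\ell^6$.*

*Proof.* Give $M$ to the algorithm. It then receives the products $A'v_t+w\xi_t$, where $A'=A_0+\theta uu^T/N$.

*Step 1: an exact spectrum.* In the eigenbasis of $A_0$, write $u=(u_\Theta,u_B)$ and $B'=B+\theta u_Bu_B^T/N$. The top eigenvalue $\theta'$ of $B'$ solves

$$\frac\theta N\,u_B^T(\theta'-B)^{-1}u_B=1.$$

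At $\theta_*$ the left side is $1+O_P(N^{-1/2})$, and nearby its derivative is of order $1/\theta$. So $\theta'-\theta_*=O_P(\theta/\sqrt N)$.

Let $B''$ be the diagonal matrix of the other eigenvalues of $B'$. It is independent of $\Gamma$. By interlacing, its entries lie in $[-w,0]$ and include every level at least $\ell-1$ times.

The matrices $A'$ and $\Theta\oplus B'$ differ only on a common invariant subspace of dimension $\ell^{99}+2d$. This subspace is spanned by the decoy coordinates and the projections of $u$ onto the levels. The off-diagonal block has norm $O_P(\theta\sqrt{d/N})$, and whp the diagonal blocks have spectra at least $\theta$ apart. By (F2) and Weyl's inequality, corresponding eigenvalues differ by $O_P(\theta d/N)$.

Define $A''$ to have the eigenvectors of $A'$ and the eigenvalues of $\Theta\oplus B'$, with $\theta'$ replaced by $\theta_*$. Let $y$ be its unit eigenvector for $\theta_*$. Then

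$$\|A'-A''\|_F^2=O_P\big(\theta^2/N+\ell^{99}\theta^2d^2/N^2\big)=O_P(w^2/N).$$

Condition on both matrices. The queries are orthonormal, so the likelihood ratio between the noisy transcripts for $A'$ and $A''$ has second moment at most $\exp(N\|A'-A''\|_F^2/w^2)=O_P(1)$. By Cauchy–Schwarz, an event of probability $o(1)$ under $A''$ has probability $o(1)$ under $A'$.

*Step 2: the overlap with $y$.* We show that whp

$$\max_t|y^Tv_t|\le\ell^{2.5}/\sqrt N.\tag{3}$$

By Step 1 we may use $A''$, and we may allow exact products. The matrix $A''$ is distributed as a Haar rotation of $\Sigma=\hat\Theta\oplus B''$, where

$$\hat\Theta=\theta_*I+f\begin{pmatrix}0&\Gamma\\ \Gamma^T&0\end{pmatrix}.$$

Work in the coordinates of $\Sigma$. Then $y=(0,y_0)$ lies in the first block. Let $\Pi_1$ project onto that block, and let $\mathcal Q$ be the span of the queries.

Given the rotation and $B''$, a query costs two products with $\Gamma$ and two with $\Gamma^T$. Moreover $\Pi_1\mathcal Q\subseteq\mathbb R^d\oplus\mathcal V$. By Lemma 6 and Markov's inequality, $\operatorname{dist}(y,\Pi_1\mathcal Q)\ge1/\ell$ except with probability $e\ell^{-2}/\Pr(\mathcal E)=o(1)$.

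Next we use the rotation argument behind the block Krylov reduction of [CDLLN23]. Condition on $\Sigma$ and on the rotation restricted to the span of earlier queries and replies. The rest of the rotation is Haar, so the component of $v_t$ outside this span has a uniform direction. Give it an independent chi-distributed length and add an independent Gaussian inside the span. The result is a standard Gaussian vector $\omega_t$, independent of the past. If the component is zero, draw $\omega_t$ afresh.

Thus $\Omega=[\omega_1,\dots,\omega_T]$ is a standard Gaussian matrix independent of $\Sigma$, and $v_t\in\operatorname{span}\{\omega_t,v_j,\Sigma v_j:j<t\}$. By induction, each unit $v\in\mathcal Q$ can be written, for every real $x$, as

$$v=\Omega c_x+(\Sigma-x)q_x,\qquad q_x\in\mathcal Q.\tag{4}$$

For a level $x$, let $P_x$ project onto its eigenspace. By (F1), whp $\|\Pi_1\Omega\|\le\ell^{0.1}$ and every $P_x\Omega$ has smallest singular value at least $\sqrt\ell/2$. Since $P_xv=P_x\Omega c_x$, summing over levels gives $\sum_x\|c_x\|^2\le4/\ell$.

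Let $r=\lfloor\log_K\ell\rfloor$, and cut $[-w,0]$ into $2r$ equal intervals. Each contains at least $\ell^{99}/(4r)$ levels. From every second interval, choose a level $x_i$ with $\|c_{x_i}\|^2\le16r/\ell^{100}$.

Project (4) by $\Pi_1$. Lemma 7 now applies to $\Pi_1v$ and $\Pi_1\mathcal Q$, with $F=\hat\Theta-\theta_*$, $t_i=x_i-\theta_*$ and $\zeta=\ell^{0.2}/\sqrt N$. As $K^r\le\ell$ and $K^{-100r}=O(1/N)$, it gives (3).

*Step 3: the overlap with $u$.* Let $y'\perp y$ be a unit eigenvector of $A'$ with eigenvalue $\mu$. Project the identity $(A_0-\mu)y'=-\theta(u^Ty')u/N$ onto the eigenspace of $A_0$ for an eigenvalue $x$. If $u_x$ is the component of $u$ there, then

$$|u^Ty'|\le\frac{N|x-\mu|}{\theta\|u_x\|}.$$

By Step 1, some $x$ has $|x-\mu|\le w\ell^{-99}+O_P(\theta d/N)$. Whp every $\|u_x\|$ is at least $\ell^{-1/2}$. So whp $|u^Ty'|\le\ell^2$ for all such $y'$.

Compose $O$ with independent sign changes on the eigenspaces of $A'$. This preserves the law of $O$, leaves $A'$ and the transcript unchanged, and changes the signs of the corresponding components of $u$. The average of $(u^Tv_t)^2$ over these signs is at most $\ell^4+\|u\|^2(y^Tv_t)^2=O(\ell^5)$. Sum over $t$ and apply Markov's inequality. ∎

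We now pass from the Gaussian vector to the discrete labels. This step accounts for algorithms that round their iterates or apply other nonlinear operations. The use of truncated likelihoods is inspired by [SER18].

**Lemma 9.** *Suppose the algorithm outputs $k$ vectors of norm at most one after its $T$ queries. Whp each output $v$ has $\|M^Tv\|\le\ell^7$.*

*Proof.* Fix $0\le t\le T$, and write $V=[v_1,\dots,v_t]$ and $Z=[z_1,\dots,z_t]$. Let $\mathcal F_t$ be generated by $A_0$, the algorithm's seed, and $Z$. Let $\mathcal G_t$ be the event that

- $\|G^TG/N-I\|\le\ell^{-45}$;
- $\|V^Tu\|,\|Z^Tu\|\le2\lambda\ell^3$ and $\|V^TG\|_F,\|Z^TG\|_F\le\ell^8$;
- $\|Z^TZ-I\|\le\ell^{-40}$, and every row of $Z$ has norm at most $\ell^{-49}$.

Whp, the first condition and the conclusion of Lemma 8 hold, and the rows of $G$ have norm at most $\ell$. Also whp, $\Xi=[\xi_1,\dots,\xi_T]$ has $\|\Xi^T\Xi-I\|\le\ell^{-45}$, $\|\Xi^TG\|_F\le\ell$, and rows of norm at most $\ell^{-49}/2$. On these events, (2) shows that

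$$\|M^Tv_j\|\le\ell^7\text{ for all }j\le t\quad\Longrightarrow\quad\mathcal G_t.\tag{5}$$

Given $\mathcal F_t$, the log-likelihood of $G$ is, up to a constant,

$$\lambda\langle Z^TG,V^TG\rangle-\tfrac{\lambda^2}2\operatorname{tr}\big(V^TG\,(G^TG/N)\,G^TV\big).$$

Call $G$ *regular* if $\|G^TG/N-I\|\le\ell^{-40}$ and $\|V^TG\|_F\le\ell^9$. For regular $G$, the log-likelihood equals

$$-\tfrac12u^THu-\tfrac12\operatorname{tr}(M^THM)+o(1),\qquad H=(Z-\lambda V)(Z-\lambda V)^T-ZZ^T.\tag{6}$$

*Claim A: the probability that $\mathcal G_t$ holds and $I+H\not\succeq\ell^{-10}I$ is $O(1/\ell)$.*

Condition on $\mathcal F_t$ and $M$. Let $a$ be a unit eigenvector of $I+H$ with eigenvalue below $\ell^{-10}$. On $\mathcal G_t$ we have $|a^Tu|\le2\|Hu\|\le\ell^4$.

Translate the set of $u$ satisfying $\mathcal G_t$ by $3j\ell^4a$, for $j=1,\dots,\ell$. The translates are disjoint and give regular $G$. Each translation increases $|a^Tu|$, to at most $4\ell^5$. By (6), the posterior density there is proportional to $\exp(-\frac12u^T(I+H)u+o(1))$. So each translate has at least $e^{-9}$ times the mass of the original set. This proves the claim.

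*Claim B: let $v$ be $\mathcal F_t$-measurable with $\|v\|\le1$. The probability that $\mathcal G_t$ holds, $I+H\succeq\ell^{-10}I$, and $\|M^Tv\|>\ell^7$ is at most $e^{-\ell}$.*

Condition on values of $\mathcal F_t$ and $u$ for which this event is possible. Let $Q_1=Z(Z^TZ)^{-1/2}$, and complete it by $Q_2$ to an orthonormal basis of $\operatorname{span}(Z,V,v)$. Put $M_i=Q_i^TM$ and $\beta=\|(Z-\lambda V)^TM\|_F^2$.

On the event, $\|M_1\|_F\le2\ell^8$ and $\operatorname{tr}(M^THM)=\beta-\|M_1\|_F^2+o(1)$. Applying $I+H\succeq\ell^{-10}I$ to $Q_1M_1+Q_2M_2$ gives $\|M_2\|_F^2+\beta\ge\ell^4-1$. Consequently

$$e^{-\frac12\operatorname{tr}(M^THM)}\le2e^{-(\ell^4-1)/(4s)}\exp\Big(\frac{\|M_1\|_F^2}2+\frac{\|M_2\|_F^2}{4s}\Big).\tag{7}$$

We bound the *prior* expectation of the last exponential over $\{\|M_1\|_F\le2\ell^8\}$. Let $R_1,R_2$ be independent standard Gaussian matrices of the same shapes as $M_1,M_2$. By completing the square, that exponential is at most

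$$2\,\mathbb E_{R_1,R_2}\Big[\mathbf 1_{\|R_1\|_F\le3\ell^8}\exp\big\langle Q_1R_1+Q_2R_2/\sqrt{2s},\,M\big\rangle\Big].$$

Let $x_i$ and $x_i'$ be the rows of $Q_1R_1$ and $Q_2R_2/\sqrt{2s}$. Then $\|x_i\|\le6\ell^{-41}$ and $\sum_i\langle x_i,x'_i\rangle=0$.

Let $\psi$ be the logarithm of the moment generating function of a row of $M$. The row is centered, isotropic and of norm $\sqrt s$. Hence $\nabla^2\psi\preceq sI$ everywhere, and

$$\psi(x)=\tfrac12\|x\|^2+O(s^{3/2}\|x\|^3),\qquad\nabla\psi(x)=x+O(s^{3/2}\|x\|^2).$$

It follows that

$$\sum_i\psi(x_i+x_i')\le\sum_i\Big(\psi(x_i)+\langle\nabla\psi(x_i),x_i'\rangle+\frac s2\|x'_i\|^2\Big)\le\frac{\|R_1\|_F^2}2+\frac{\|R_2\|_F^2}3+1.$$

Integrating over $R_1,R_2$ bounds the prior expectation by $2e\,(6\ell^8)^{ts}\,3^{(t+1)s/2}\le e^\ell$.

For the normalizing constant, Markov's inequality shows that with prior probability at least $1/2$, $G$ is regular and $\beta\le\ell$. There the left side of (7) is at least $e^{-\ell/2}$. By Bayes' rule, the posterior probability of the event is at most $\exp(O(\ell)-\ell^4/(4s))\le e^{-\ell}$. This proves the claim.

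Apply the claims to $v=v_{t+1}$ for each $t<T$, and to the $k$ outputs for $t=T$. A union bound and induction using (5) prove the lemma. ∎

#### 4.3.3 Concluding the proof of Theorem 5

**The graph.** Let $n=21N$ and $\Pi=I_N-\mathbf 1\mathbf 1^T/N$. Define

$$\hat A=\Pi\big(\tfrac32I+A\big)\Pi,\qquad W=\mathbf 1_n\mathbf 1_n^T-I_n+\tfrac1{10}\,\hat A\otimes(\mathbf 1_{21}\mathbf 1_{21}^T-I_{21}).$$

Let $U$ consist of the first $2d$ columns of $O$. Whp the entries of $\Pi U\Theta U^T\Pi$ are $o(1)$, and the rest of $\hat A$ has norm at most $4$. So $W$ has zero diagonal and off-diagonal entries in $[1/2,3/2]$.

All row sums equal $n-1$, so $\tilde W=W/(n-1)$. A product with $\tilde W$ can be simulated by $21$ products with $A$.

The matrix with zero diagonal and off-diagonal entries $n-\ln W_{ij}$ is negative semidefinite on $\mathbf 1^\perp$. By Schoenberg's criterion, its entries are the squared distances between $n$ points of $\mathbb R^n$. Their similarity matrix is $e^{-n}W$, which has the same normalization $\tilde W$.

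**The gap.** Whp the Gram matrix of $[\mathbf 1/\sqrt N,\,U,\,G/\sqrt N]$ is within $\ell^{-45}$ of the identity. Gram–Schmidt then changes $U$ and $G/\sqrt N$ by $O(\ell^{-44})$, to $\hat U$ and $\hat G$. Therefore

$$\big\|\hat A-\big(\tfrac32\Pi+\hat U\Theta\hat U^T+\theta\hat G\hat G^T\big)\big\|\le\|B\|+w\|E\|+o(w)\le5w.$$

Define $W_0$ like $W$, using the bracketed matrix in place of $\hat A$. Then $\|W-W_0\|\le10w$.

An eigenvalue $\frac32+\alpha$ of the bracketed matrix on $\mathbf 1^\perp$ contributes to $W_0$ the eigenvalue $2(1+\alpha)$ and twenty copies of $-1-(\frac32+\alpha)/10$. The vector $\mathbf 1$ contributes $n-1$ and twenty copies of $-1$.

So, for either type, exactly $1+(s+1)+k_0=k$ eigenvalues of $W_0$ have modulus at least $2+2\theta$. The rest have modulus at most $2$. Hence

$$\gamma_k\ge\frac{2+2\theta-10w}{2+10w}\ge1+g,\qquad\sigma_k\ge1/n.$$

For Type II we have $\alpha\le\theta+1$, which also gives $\sigma_2\le2\sigma_k$.

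**The costs.** Let $P_0$ be the top-$k$ projector of $W_0$. By (F3), $\|P-P_0\|\le5/(\lambda-5)\le\varepsilon/5$. The range of $P_0$ is spanned by the first $s$ columns of $\hat G\otimes\mathbf 1_{21}$ and $k_0+2$ further vectors.

For an indicator matrix $X$, let $\bar X=(I_N\otimes\mathbf 1_{21}^T/\sqrt{21})X$. Its columns have norm at most one. For large enough $k$ and $\ell$,

$$\Big|\operatorname{cost}(X)-\Big(s-\frac{\|M^T\bar X\|_F^2}N\Big)\Big|\le k_0+2+\frac{\varepsilon k}5+o(1)\le\frac{\varepsilon k}2.\tag{8}$$

Give the $21$ copies of each index its planted label, and refine this partition to $k$ parts. Then $\|M^T\bar X\|_F^2=\|M\|_F^2=sN$, so (8) gives $\mathrm F_{\rm opt}\le\varepsilon k$.

Now let $X$ be the output of an algorithm that makes at most $T/21$ products with $\tilde W$. By Lemma 9, whp $\|M^T\bar X\|_F^2/N\le k\ell^{14}/N=o(1)$. So (8) gives $\operatorname{cost}(X)\ge(1-\varepsilon)k$.

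**The number of products.** Type I has $d=\Omega(k)$, and Type II has $d=\Omega(\min\{\sqrt{k/g},1/g\})$. If $k\ge1/g$, or if $g$ is bounded below, then $\sqrt{k/g}=O(k)$. So one of the two types always has $d=\Omega(k+\sqrt{k/g})$. Type II gives the last assertion of the theorem.

Finally, take $\ell=\max\{\ell_0(\varepsilon),\lceil(k/g)^{1000}\rceil\}$ for a large enough $\ell_0(\varepsilon)$. Condition the distribution on the high-probability properties of $W$ established above. This changes all probabilities by $o(1)$, and $n\le(k/g)^C$. ∎
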